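\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Obtaining Polynomially More Response Regions\\ by Using Power Linear Units (PoLUs)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we raise the exponent in the lower bound of Li, Ding and Li on the number of response regions of networks of Power Linear Units (PoLUs).
For a fixed number $n_0$ of inputs and a fixed number $L$ of hidden layers of width $m$, their bound has order $m^{n_0L}$, which is also the maximal order for ReLU networks.
First, we prove that PoLU networks can have $\Omega\big(m^{n_0(L+\lfloor L/2\rfloor/100)}\big)$ response regions.
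Hence they exceed all ReLU networks of the same architecture by a power of the width, for every $L\ge2$.
Second, we prove that one hidden layer on one input gives only $O(m\log m)$ regions, whereas two hidden layers give $\Omega(m^{2.01})$.
The lower bounds hold for every value of the power, and also for Exponential Linear Units.
The improvement is asymptotic in the width.
\end{abstract}

\section{Introduction}
A neural network owes its nonlinearity to its activation function, and it is natural to ask how much the choice of that function matters.
One way to make the question precise is to count the regions of the input space on which the network behaves simply.
For the Rectified Linear Unit (ReLU), the order of this number is known.
With $n_0$ inputs and $L$ hidden layers of width $m$, the maximum is $\Theta(m^{n_0L})$ when $n_0$ and $L$ are fixed \cite{montufar14,raghu}.

Li, Ding and Li \cite{polu} introduced the Power Linear Unit (PoLU), whose negative part is a power function with a parameter $n$.
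Their main theorem gives, for $n>1$ and hidden widths $n_1,\dots,n_L$, the lower bound
\begin{equation}\label{eq:old}
2^{n_0(L-1)}\left(\prod_{i=1}^{L-1}\left\lfloor\frac{n_i}{n_0}\right\rfloor^{n_0}\right)\sum_{j=0}^{n_0}\binom{n_L}{j}
\end{equation}
on the maximal number of response regions.
This is the ReLU bound of \cite{montufar14} multiplied by a factor that does not depend on the widths.
It leaves open whether the curved part of a PoLU can change the order of growth.

We prove that it can.
Each pair of consecutive hidden layers, in any family of disjoint pairs, multiplies \eqref{eq:old} by a power of the width.
For equal widths the exponent rises from $n_0L$ to $n_0(L+\lfloor L/2\rfloor/100)$.
We also prove an almost linear upper bound for one hidden layer on one input, which explains why the layers have to be used in pairs.

\section{Related Work}\label{sec:related}
Pascanu, Mont\'ufar and Bengio \cite{pascanu} and Mont\'ufar et al.\ \cite{montufar14} obtained many regions by letting every layer fold each input coordinate, and by placing a hyperplane arrangement in the last layer.
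Serra, Tjandraatmadja and Ramalingam \cite{serra} improved the number of folds from $\lfloor n_i/n_0\rfloor$ to $\lfloor n_i/n_0\rfloor+1$ when $n_i\ge3n_0$.
In the other direction, a ReLU network has at most
\begin{equation}\label{eq:relu}
\prod_{i=1}^L\sum_{j=0}^{n_0}\binom{n_i}{j}
\end{equation}
linear regions \cite{raghu,montufar17,serra}.

Other activation functions have been studied as well.
For maxout units of fixed rank and for fixed piecewise linear activations, the number of regions is again $O(m^{n_0L})$ \cite{maxout,goujon}.
For a fixed piecewise polynomial activation, Telgarsky's counting argument \cite{telgarsky} gives $O(m^L)$ pieces on a line at fixed depth.
These upper bounds do not apply to PoLU or to the Exponential Linear Unit (ELU) \cite{elu}.
For these two units we know of no earlier lower bound of order larger than $m^{n_0L}$.

Our construction draws on matrix non-rigidity, that is, on writing a matrix as a low-rank matrix plus a sparse one.
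Such decompositions were found for Walsh--Hadamard matrices by Alman and Williams \cite{aw}, for Fourier and Toeplitz matrices by Dvir and Liu \cite{dl}, and for Kronecker products by Alman \cite{alman} and Kivva \cite{kivva}.
Dvir and Liu already use moduli with many prime factors, and Babai and Kivva \cite{bk} observed that their result covers Vandermonde matrices with nodes in geometric progression, the matrices that occur below.
The splitting of a triangular factorization in Lemma~\ref{lem:fourier} is the argument of \cite[Appendix A]{hamming}, which we carry out with weights to get explicit constants.
Unexpectedly many real roots also occur in the recent disproof of the real $\tau$-conjecture \cite{tau}.
There, monomials of arbitrary degree are free, which they are not in a network of fixed depth, and we do not use that result.

We keep the folding scheme of \cite{montufar14,polu} and count sign changes under composition as in \cite{telgarsky}.
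We also use three classical tools: finite differences of an activation function to produce powers \cite{leshno,lin}, Bluestein's identity \cite{bluestein}, and Laguerre's use of Rolle's theorem \cite[Part V]{ps}.
The new step is a fold made of two layers.
The first layer supplies polynomials of high degree and step functions.
The second layer switches these polynomials on and off so that a small number of active units produces a much larger number of sign changes, and so that each unit is reused many times.

\section{Power Linear Unit}
This section contains the definitions, the two theorems and their proofs.
Networks are fully connected and feedforward, with real weights and biases, and have one output, which is an affine function of the last hidden layer.

\begin{defn}[\cite{polu}]
For $n>0$, the PoLU is the function
\[
f_n(x)=\begin{cases}x&\text{if } x\ge0,\\ (1-x)^{-n}-1&\text{if } x<0.\end{cases}
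\]
\end{defn}
Its left derivatives at the origin, $f_n^{(l)}(0^-)=n(n+1)\cdots(n+l-1)$ for $l\ge1$, are all nonzero.

\begin{defn}[\cite{polu}]\label{def:rr}
Call a set $A\subseteq\R^{n_0}$ admissible for $F:\R^{n_0}\to\R$ if $A$ is connected, $F$ is differentiable at each point of $A$, and $F$ is monotonic on $A$.
The response regions of $F$ are its maximal admissible sets.
\end{defn}
The meaning of ``monotonic'' in several variables is not specified in \cite{polu}.
We take it to mean that no partial derivative takes both a positive and a negative value on $A$.
Section~\ref{sec:discussion} shows that, for $n>1$ and $L\ge3$, a polynomial gain holds whatever meaning is chosen.

For $\sigma\in\{\pm1\}^{n_0}$, let $D_\sigma$ be the set of points where $F$ is differentiable and $\sigma_i\partial_iF\ge0$ for all $i$.
The connected components of the sets $D_\sigma$ are admissible, and every admissible set lies in one of them.
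A point belongs to at most $2^{n_0}$ such components, so every point of differentiability lies in a response region.

\begin{defn}
A function $u:\R\to\R$ has $K$ sign changes if there are points $\xi_0<\dots<\xi_K$ with $u(\xi_{s-1})u(\xi_s)<0$ for $1\le s\le K$.
We write $Z(p_1,\dots,p_L)$ for the supremum of such $K$ over all PoLU networks with one input and hidden widths $p_1,\dots,p_L$.
\end{defn}

\begin{thm}\label{thm:one}
For every $n>0$, a network with one input and one hidden layer of $m$ PoLUs has at most $4m\log_2m+8m+3$ response regions.
\end{thm}

\begin{thm}\label{thm:main}
Consider PoLU networks with $n_0$ inputs and $L$ hidden layers of widths $n_i\ge n_0$, and let $R$ be the supremum of their numbers of response regions.
Put $p_i=\lfloor n_i/n_0\rfloor$.
Let $I\subseteq\{1,\dots,L-1\}$ contain no two consecutive integers, and put
\[
\Gamma_I=\prod_{i\in I}\Big(c\,\min(p_i,p_{i+1})^{1/100}\Big)^{n_0},\qquad c=10^{-7}.
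\]
\begin{enumerate}
\item[(a)] For every $n>0$, we have $R\ge\Gamma_I\prod_{i=1}^Lp_i^{n_0}$.
\item[(b)] If $n>1$ and $n_i\ge2n_0$ for all $i<L$, then
\[
R\ \ge\ \Gamma_I\cdot2^{n_0(L-1)}\left(\prod_{i=1}^{L-1}\left\lfloor\frac{n_i}{n_0}\right\rfloor^{n_0}\right)\sum_{j=0}^{n_0}\binom{n_L}{j}.
\]
\end{enumerate}
In particular, if $n_0$ and $L$ are fixed and all hidden widths equal $m$, then for every $n>0$
\begin{equation}\label{eq:new}
R=\Omega\Big(m^{\,n_0\left(L+\lfloor L/2\rfloor/100\right)}\Big).
\end{equation}
\end{thm}
The choice $I=\emptyset$ in (b) gives \eqref{eq:old}.

\subsection{One hidden layer}
\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $F(x)=c_0+\sum_ic_if_n(w_ix+b_i)$, and discard the units with $w_i=0$.
Put $\ell_i(x)=1-w_ix-b_i$.
Unit $i$ is curved on the open half-line $H_i=\{\ell_i>1\}$, whose endpoint we call its knot.
Away from the knots,
\[
F''(x)=\sum_{i:\,x\in H_i}a_i\,\ell_i(x)^{-n-2},\qquad a_i=n(n+1)c_iw_i^2 .
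\]
For a function $g$ analytic on an open interval, let $z(g)$ be its number of distinct zeros, with $z(g)=0$ if $g\equiv0$.
For $\mu>0$ put $T_{j,\mu}g=\ell_jg'+\mu\ell_j'g$. Then
\begin{equation}\label{eq:rolle}
z(g)\le z(T_{j,\mu}g)+1 .
\end{equation}
Indeed, between two consecutive zeros of $g\not\equiv0$, the continuous function $|\ell_j|^\mu g$ has a nonzero extremum, and $T_{j,\mu}g$ vanishes there.
If $T_{j,\mu}g\equiv0$, then $|\ell_j|^\mu g$ is constant and $z(g)=0$.
We also have, on $H_i$,
\begin{equation}\label{eq:polar}
T_{j,\mu}\,\ell_i^{-\mu}=\mu\,\Delta_{ji}\,\ell_i^{-\mu-1},
\end{equation}
where $\Delta_{ji}=\ell_j'\ell_i-\ell_j\ell_i'$ is a constant and $\Delta_{ii}=0$.

For an open interval $J$, let $K(J)$ be the set of units with knot in $J$, and define the analytic function
\[
g_J=\sum_{i:\,J\subseteq H_i}a_i\Big(\prod_{j\in K(J)}\Delta_{ji}\Big)\ell_i^{-n-2-|K(J)|}\quad\text{on } J.
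\]
Let $J'\subseteq J$ be an open subinterval.
Apply to $g_{J'}$ one operator $T_{j,\mu}$ for each $j\in K(J)\setminus K(J')$, with $\mu$ starting at $n+2+|K(J')|$ and increasing by one each time.
By \eqref{eq:polar}, the result is a positive multiple of $g_J|_{J'}$.
Here we use that a unit with $J'\subseteq H_i$ and $J\not\subseteq H_i$ belongs to $K(J)$, so that its term receives the factor $\Delta_{ii}=0$.
By \eqref{eq:rolle}, $z(g_{J'})\le z(g_J|_{J'})+|K(J)|$.

Start from $J=\R$, where $g_J\equiv0$, and repeatedly cut every interval containing a knot at a median knot.
The two parts $J',J''$ each contain the knots of at most $|K(J)|/2$ units, and
\[
z(g_{J'})+z(g_{J''})\le z(g_J)+2|K(J)| .
\]
Each round increases $\sum_Jz(g_J)$ by at most $2m$.
After at most $1+\log_2m$ rounds we reach the at most $m+1$ intervals cut out by the knots.
On these $g_J=F''$, and $z(F')\le z(F'')+1$.
Hence the knots and the isolated zeros of $F'$ number at most $2m\log_2m+4m+1$ in total.

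These points and the open intervals they determine form at most $4m\log_2m+8m+3$ cells.
The sign of $F'$ is constant on each open cell, so by maximality a response region is an interval made of whole cells.
Two response regions with the same leftmost cell are nested, and therefore equal.
\end{proof}

\subsection{Sign changes and response regions}
For a network $u$ with one input, let $E(u)$ be the set of values that $u$ takes at points where $u'$ is zero or does not exist.
This set is countable.
To see this, note that both branches of $f_n$ extend analytically past $0$.
By induction on the layers, any compact interval splits into finitely many closed intervals, on each of which every unit agrees with a function analytic in a neighborhood.
On each of them, $u$ is constant or has finitely many critical points.
We will use the following consequence of the definition of $E(u)$.
\begin{itemize}
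\item[($*$)] If $a<b$ and $v\notin E(u)$ lies strictly between $u(a)$ and $u(b)$, then at the first point of $(a,b)$ where $u=v$, the derivative $u'$ is nonzero and has the sign of $u(b)-u(a)$.
\end{itemize}

\begin{lem}\label{lem:basic}
(i) $Z(p_1,\dots,p_a,q_1,\dots,q_b)\ge Z(p_1,\dots,p_a)\,Z(q_1,\dots,q_b)$.
(ii) $Z(p)\ge p$.
(iii) If $n>1$ and $p\ge2$, then $Z(p)\ge2p$.
\end{lem}
\begin{proof}
(i) Let $u$ alternate in sign at $\xi_0<\dots<\xi_K$, and let $v$ alternate at $\zeta_0<\dots<\zeta_{K'}$.
Scale $u$ so that $|u(\xi_s)|>\max_t|\zeta_t|$ for all $s$.
In each interval $(\xi_{s-1},\xi_s)$, the function $u$ passes through all the $\zeta_t$ in increasing or decreasing order.
Thus $v\circ u$ has $KK'$ sign changes.
The output map of $u$ is absorbed into the first layer of $v$.

(ii) The functions $1,f_n(-x),\dots,f_n(-px)$ are linearly independent on $(0,\infty)$, since their derivatives of orders $1,\dots,p$ at $0^+$ give a Vandermonde system.
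So there are $p+1$ points at which their linear combinations take arbitrary values.

(iii) For $p=2$ we use the function $f_n(x)+f_n(-x)$ of \cite{polu}.
It is even, vanishes at $0$, is negative for small $x\ne0$, and tends to $+\infty$.
Adding a small positive constant gives four sign changes.

We show that one more unit gives two more sign changes.
Let $u$ alternate at $\xi_0<\dots<\xi_K$, with $u(\xi_K)>0$.
By ($*$), after subtracting a small constant and rescaling, there is $t\in(\xi_{K-1},\xi_K)$ with $u(t)=0$ and $u'(t)=1$.
Fix $\theta\in(1/n,1)$ and put $\psi(z)=z-\theta f_n(z)$.
Then $\psi(0)=0$, $\psi(1)>0$, and $\psi(z_0)>0$ for some $z_0<0$.
Take $0<\eta<\min(\psi(z_0),\psi(1))$ and set
\[
\tilde u(x)=u(x)-\eps\theta f_n\big((x-t)/\eps\big)-\eps\eta .
\]
As $\eps\to0^+$, we have $\tilde u(t+\eps z)/\eps\to\psi(z)-\eta$.
Also $\tilde u(\xi_s)\to u(\xi_s)$ for $s<K$, because $f_n$ is bounded on the negative axis.
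For small $\eps$, the signs at $\xi_0,\dots,\xi_{K-1}$ are unchanged, the last one being negative, and the signs at $t+\eps z_0$, $t$, $t+\eps$ are $+,-,+$.
\end{proof}

\begin{lem}\label{lem:regions}
In the notation of Theorem~\ref{thm:main}, $R\ge Z(p_1,\dots,p_L)^{n_0}$.
If $n>1$, then also
\[
R\ge Z(p_1,\dots,p_{L-1})^{n_0}\sum_{j=0}^{n_0}\binom{n_L}{j},
\]
where the first factor is $1$ if $L=1$.
\end{lem}
\begin{proof}
We begin with the second bound.
Let $u$ have hidden widths $p_1,\dots,p_{L-1}$ and alternate in sign at $\xi_0<\dots<\xi_K$; for $L=1$ take $u(x)=x$.
Choose $n_L$ hyperplanes $w_r\cdot z+b_r=0$ in general position in $\R^{n_0}$, with all entries of all $w_r$ positive.
They cut out $\sum_{j\le n_0}\binom{n_L}{j}$ open cells, of which $\binom{n_L-1}{n_0}$ are bounded \cite{zaslavsky}.
Let the cube $Q=(-\Lambda,\Lambda)^{n_0}$ contain all vertices of the arrangement, so that it meets every cell.
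Scale $u$ so that $|u(\xi_s)|>\Lambda$ for all $s$.
Then perturb the $b_r$ slightly so that the hyperplanes miss the countable set $E(u)^{n_0}$.
Put
\[
U(x)=(u(x_1),\dots,u(x_{n_0})),\qquad \Phi(z)=\sum_rf_n(w_r\cdot z+b_r),\qquad F=\Phi\circ U .
\]
The function $F$ is computed by the given architecture, using $n_0$ parallel copies of $u$.

For each cell $C$ and each $(s_1,\dots,s_{n_0})\in\{1,\dots,K\}^{n_0}$, property ($*$) gives a point $x$ with $U(x)\in C$ such that, for all $i$, we have $x_i\in(\xi_{s_i-1},\xi_{s_i})$ and $u'(x_i)$ has the sign of $u(\xi_{s_i})$.
We call these points witnesses.
Since $F$ is differentiable at each of them, it suffices to show that no admissible set $A$ contains two.

First, the difference quotients of $\Phi$ in each variable are locally bounded below by a positive constant.
So if $x\in A$ and $u'(x_i)$ exists and is nonzero, then $\partial_iF(x)$ is nonzero and has the same sign.
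Suppose that $A$ contains two witnesses with $i$-th indices $s<s'$.
The projection of $A$ to the $i$-th axis is an interval.
It contains a point of $(\xi_s,\xi_{s+1})$ where $u'$ has the sign of $u(\xi_{s+1})$: the second witness supplies one if $s'=s+1$, and ($*$) supplies one otherwise.
Thus $\partial_iF$ takes both signs on $A$, a contradiction.

Second, suppose that $A$ contains witnesses of two different cells.
Then $U(x)$ lies on a hyperplane for some $x\in A$.
Since $U(x)\notin E(u)^{n_0}$, there is an $i$ such that $u'(x_i)$ exists and is nonzero.
The two one-sided $i$-th partial derivatives of $\Phi$ at $U(x)$ differ by $(n-1)\sum_rw_{ri}\ne0$, where the sum is over the hyperplanes through $U(x)$.
So $F$ is not differentiable at $x$, again a contradiction.

For the first bound, let $u$ have hidden widths $p_1,\dots,p_L$ and take $\Phi(z)=\sum_iz_i$.
There is then a single cell, and only the first of the two arguments is needed.
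\end{proof}

\subsection{Two hidden layers}
The gain in Theorem~\ref{thm:main} comes from the following statement.

\begin{prop}\label{prop:two}
For every $n>0$ and all positive integers $p,q$,
\[
Z(p,q)\ge c_1\,pq\,\min(p,q)^{1/100},\qquad c_1=1/150000 .
\]
\end{prop}

Sign changes are certified on a finite set, so approximation on a finite set is all we need.
Our first tool lets a few PoLUs compute a power of one quantity, switched on or off by the sign of another.

\begin{lem}\label{lem:gate}
Let $\gamma,v$ be real functions on a finite set $X$, with $\gamma$ nowhere zero.
Let $D\ge2$, and choose $M>0$ with $M|\gamma|>D|v|$ on $X$.
For each $2\le l\le D$, the function $\ind[\gamma<0]\,v^l$ is a limit, as $\eps\to0^+$, of linear combinations of the $D+1$ units
\[
f_n\big(\eps(M\gamma+\tau v)\big),\qquad \tau=0,\dots,D .
\]
\end{lem}
\begin{proof}
All the arguments have the sign of $\gamma$. Consider
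\[
\eps^{-l}\sum_{\tau=0}^l(-1)^{l-\tau}\binom l\tau f_n\big(\eps(M\gamma+\tau v)\big).
\]
Where $\gamma>0$, this is a difference of order $l\ge2$ of an affine function of $\tau$, so it vanishes.
Where $\gamma<0$, it tends to $f_n^{(l)}(0^-)\,v^l$ by Taylor's theorem.
\end{proof}

Our second tool concerns a Fourier matrix.
Write $[k]=\{0,\dots,k-1\}$.
Let $B$ be the product of the $62$ primes below $300$, so that $\ln B=277.0\ldots<278$.
Put
\[
\beta(\rho)=\rho^{-3/2}\sum_{i=1}^\rho\sqrt{2i-1},\qquad \beta_0=\prod_{\rho<300\text{ prime}}\beta(\rho).
\]
We claim that
\begin{equation}\label{eq:beta}
2\beta_0<e^{-2.8}.
\end{equation}
Let $\delta_i=\sqrt{2i-1}-\frac12\int_{2i-2}^{2i}\sqrt x\,dx$ and $d_j=\sqrt{j+1}-\sqrt j$.
Then $\delta_1<0.058$.
By concavity, the trapezoid rule gives $\delta_i\le(d_{2i-2}-d_{2i-1})/4$.
Since $d_j$ decreases, the $\delta_i$ with $i\ge2$ contribute at most $d_2/4<0.08$.
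Hence
\[
\beta(\rho)\le\sqrt{8/9}+0.14\,\rho^{-3/2}\le\sqrt{8/9}\,\big(1+0.15\,\rho^{-3/2}\big).
\]
By convexity, the sum of $\rho^{-3/2}$ over all primes is at most $2^{-3/2}+3^{-3/2}+\frac12\int_4^\infty x^{-3/2}dx<1.05$.
So $\ln(2\beta_0)\le\ln2-31\ln(9/8)+0.1575<0.6932-3.6512+0.1575<-2.8$, which is \eqref{eq:beta}.

For an integer $h\ge1$, set
\[
G=(\mathbb Z/B\mathbb Z)^h,\qquad N=|G|=B^h,\qquad k=(B/2)^h,\qquad \beta=\beta_0^{\,h}.
\]
Then \eqref{eq:beta} says that
\begin{equation}\label{eq:saving}
\beta N\le e^{-2.8h}\,k .
\end{equation}
By the Chinese remainder theorem, $G$ is a product of $62h$ cyclic groups of prime orders $\rho_t$.
In these coordinates, its Fourier matrix is $W(z,w)=\prod_t\exp(2\pi\sqrt{-1}\,z_tw_t/\rho_t)$.

\begin{lem}\label{lem:fourier}
Let $g$ be an integer with $g\beta\ge\log_2N$.
There are decompositions $W=A_j+S_j$ over $\mathbb C$, for $j\in[g]$, such that every $A_j$ has rank at most $\beta N$, and every position $(z,w)$ is nonzero in at most $6g\beta$ of the matrices $S_j$.
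\end{lem}
\begin{proof}
We first construct one decomposition.
The leading principal minors of a cyclic Fourier matrix are nonzero Vandermonde determinants, so that matrix is a lower triangular matrix times an upper triangular one.
Identify $G$ with $\prod_t[\rho_t]$, ordered coordinatewise.
Taking Kronecker products, we obtain
\[
W(z,w)=\sum_{v\le z\wedge w}W_1(z,v)W_2(v,w),
\]
where $z\wedge w$ is the coordinatewise minimum and the terms with all other $v$ vanish.
Put
\[
\lambda(v)=\prod_t\frac{2(\rho_t-v_t)-1}{\rho_t}.
\]
This function decreases in each coordinate, exactly $N\lambda(v)$ pairs $(z,w)$ have $z\wedge w=v$, and $\sum_v\sqrt{\lambda(v)}=\beta N$.

Let $A$ be the sum of the rank-one terms with $\lambda(v)\ge1$, and let $S=W-A$.
Then $A$ has rank at most $\sum_v\sqrt{\lambda(v)}=\beta N$.
If $S(z,w)\ne0$, some $v\le z\wedge w$ has $\lambda(v)<1$, and so $\lambda(z\wedge w)<1$.
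The number of nonzero entries of $S$ is therefore at most
\[
N\sum_{\lambda(v)<1}\lambda(v)\le N\sum_v\sqrt{\lambda(v)}=\beta N^2 .
\]

For any $z',w'\in G$ we have
\[
W(z,w)=W(z+z',w+w')\,\overline{W(z,w')\,W(z',w)\,W(z',w')} .
\]
Thus a translate of $W$ is $W$ with its rows and columns rescaled.
Translating $A+S$ and undoing the rescaling gives a decomposition of $W$ with the same rank, in which the support of the sparse part is translated.
Choose $g$ translations independently and uniformly from $G\times G$.
A given position lies in each translated support with probability at most $\beta$.
With $C=\lceil6g\beta\rceil$, the probability that it lies in at least $C$ of them is at most
\[
\binom gC\beta^C\le(eg\beta/C)^C<2^{-C}\le N^{-6}.
\]
A union bound over the $N^2$ positions finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $\mu=\min(p,q)$ and $C_0=336B\log_2B$, so that $C_0<e^{290}$.
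If $\mu<C_0$, the bound $Z(p,q)\ge pq$ from Lemma~\ref{lem:basic} is enough.
Otherwise, let $h\ge1$ be the largest integer with $336N\log_2N\le\mu$, and put
\begin{equation}\label{eq:param}
r=\left\lfloor\frac p{6k}\right\rfloor\ge\frac p{12k},\qquad
g=\left\lfloor\frac q{168\beta N}\right\rfloor\ge\frac q{336\beta N}.
\end{equation}
Then $g\beta\ge\log_2N$, so Lemma~\ref{lem:fourier} applies.

\medskip\noindent\emph{Step 1: the target function.}
Let $T=2^{gk}$, and let $X$ consist of the points
\[
x=dT+y,\qquad y=2^{gi+j}(1+s/k),\qquad (d,i,j,s)\in[r]\times[k]\times[g]\times[k].
\]
We have $1\le y<T$, and the order of the points is the lexicographic order of $(d,i,j,s)$.
We regard $d,i,j,s$ and $y$ as functions on $X$.
Let $\Pi(y)=\sum_{l\in[k]}a_ly^l$ be the real polynomial with $\Pi(1+s/k)=(-1)^s$ for $s\in[k]$.
With $t=gi+j$, define
\[
u_*(x)=2^{-t^2/(2g)}\,y^2\,\Pi(2^{-t}y)\qquad(x\in X).
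\]
Its sign is $(-1)^s$.
Any function with these signs on $X$ has $rkg(k-1)$ sign changes.
We will show that $u_*$ is a limit on $X$ of networks with hidden widths $p,q$.

\medskip\noindent\emph{Step 2: a Fourier expansion.}
Completing the square, as in \cite{bluestein}, gives
\[
u_*=\sum_{l\in[k]}\phi_j(i+l)\;2^{gl^2/2}a_l\,y^{l+2},\qquad \phi_j(\nu)=2^{-(g\nu+j)^2/(2g)} .
\]
Let $\iota:[k]\to(\mathbb Z/B\mathbb Z)^h$ send an integer to its $h$ digits in base $B/2$.
The sum of two digits is less than $B$, so $\iota(i)+\iota(l)$ determines $i+l$.
Hence $\phi_j(i+l)$ is the value at $\iota(i)+\iota(l)$ of some function on $G$.
Expanding that function in characters, we get complex numbers $\hat\phi_j(w)$ with
\[
\phi_j(i+l)=\sum_{w\in G}\hat\phi_j(w)\,W(\iota(i),w)\,W(\iota(l),w).
\]
Therefore
\begin{equation}\label{eq:expand}
u_*=\sum_{w\in G}W(\iota(i),w)\,\hat\phi_j(w)\,P_w(y),\qquad
P_w(y)=\sum_{l\in[k]}W(\iota(l),w)\,2^{gl^2/2}a_l\,y^{l+2}.
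\end{equation}
The polynomials $P_w$ depend on neither $i$ nor $j$.

\medskip\noindent\emph{Step 3: sharing terms.}
Call a function on $X$ elementary if it has the form
\begin{equation}\label{eq:elem}
\ind[j=J(i)]\;\alpha(i)\,P(y),
\end{equation}
where $J:[k]\to[g]$ and $\alpha:[k]\to\mathbb C$ are arbitrary, and $P$ is a complex linear combination of $y^2,\dots,y^{k+1}$.
We claim that $u_*$ is a sum of at most $7g\beta N$ elementary functions.
At the points with index $j$, replace the factor $W(\iota(i),w)$ in \eqref{eq:expand} by $A_j(\iota(i),w)+S_j(\iota(i),w)$.

For each $j_0\in[g]$, the matrix $A_{j_0}$ is a sum of at most $\beta N$ matrices of the form $a(z)b(w)$.
Each of them contributes
\[
\ind[j=j_0]\;a(\iota(i))\sum_wb(w)\hat\phi_{j_0}(w)P_w(y),
\]
which is elementary.
The low-rank parts thus give at most $g\beta N$ terms.

For the sparse parts, fix $w\in G$ and an integer $1\le\kappa\le6g\beta$.
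For each $i$, let $J(i)$ be the $\kappa$-th smallest index $j$ with $S_j(\iota(i),w)\ne0$, and put
\[
\alpha(i)=S_{J(i)}(\iota(i),w)\,\hat\phi_{J(i)}(w).
\]
If there is no such index, put $J(i)=0$ and $\alpha(i)=0$.
Take $P=P_w$.
By Lemma~\ref{lem:fourier}, these at most $6g\beta N$ elementary functions account for every nonzero entry $S_j(\iota(i),w)$ exactly once.
This proves the claim.

\medskip\noindent\emph{Step 4: the second layer.}
Let $V$ be the real vector space of functions on $X$ spanned by $y^2,\dots,y^{k+1}$ and by all real functions of $i$.
Since $u_*$ is real, it is the sum of the real parts of its elementary terms.
By the identity $4ab=(a+b)^2-(a-b)^2$, the function
\[
\operatorname{Re}(\alpha P)=\operatorname{Re}\alpha\operatorname{Re}P-\operatorname{Im}\alpha\operatorname{Im}P
\]
is a linear combination of four squares of elements of $V$.

Next, $j\ge J(i)$ holds exactly when $y^2\ge4^{gi+J(i)}$.
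Choose $\theta(i)$ slightly smaller than $4^{gi+J(i)}$.
Then $\gamma=\theta(i)-y^2$ belongs to $V$, is nowhere zero on $X$, and satisfies $\ind[\gamma<0]=\ind[j\ge J(i)]$.
The same applies to $J(i)+1$, and $\ind[j=J(i)]$ is the difference of the two indicators.

So the real part of \eqref{eq:elem} is a linear combination of eight functions $\ind[\gamma<0]\,v^2$ with $\gamma,v\in V$.
By Lemma~\ref{lem:gate}, each needs three units.
Fixing a small enough $\eps$, we obtain a function
\begin{equation}\label{eq:second}
\sum_\nu b_\nu f_n(v_\nu),\qquad b_\nu\in\R,\quad v_\nu\in V,
\end{equation}
which is as close to $u_*$ on $X$ as we wish, and in particular has the same signs.
It uses at most $24\cdot7g\beta N\le q$ units.

\medskip\noindent\emph{Step 5: the first layer.}
We now apply Lemma~\ref{lem:gate} with $\gamma$ and $v$ affine in $x$.
No multiple of $T$ belongs to $X$, and on $X$
\[
y^l=\sum_{d_0\in[r]}\Big(\ind[x>d_0T]-\ind[x>(d_0+1)T]\Big)(x-d_0T)^l .
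\]
With $D=k+1$, one set of $2r(k+2)$ units approximates all of $y^2,\dots,y^{k+1}$.

The points with a given pair $(d,i)$ form a block of consecutive points of $X$.
So every function of $i$ is a linear combination of $rk$ steps $\ind[x>\theta]$, with one threshold just to the left of each block.
Each step needs three units, with $v=1$ and $D=2$.

In total, $r(5k+4)\le6rk\le p$ units give a layer whose linear combinations approximate all the $v_\nu$ on $X$ arbitrarily well.
Since $f_n$ is continuous, sufficiently good approximations preserve the signs of \eqref{eq:second}.

\medskip\noindent\emph{Step 6: the count.}
By \eqref{eq:param} and \eqref{eq:saving},
\[
Z(p,q)\ge rkg(k-1)\ge\frac p{12}\cdot\frac q{336\beta N}\cdot\frac k2\ge\frac{pq}{8064}\,e^{2.8h}.
\]
The maximality of $h$ gives $\mu<C_0(h+1)B^h\le e^{290}e^{280h}$, so $e^{2.8h}\ge e^{-2.9}\mu^{1/100}$.
Finally, $8064\,e^{2.9}<150000$.
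\end{proof}

\subsection{Many hidden layers}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\mu_i=\min(p_i,p_{i+1})$.
Group the hidden layers into the disjoint pairs $(i,i+1)$ with $i\in I$, and single layers.
Proposition~\ref{prop:two} and Lemma~\ref{lem:basic}(i), (ii) give
\[
Z(p_1,\dots,p_L)\ge\prod_{i=1}^Lp_i\prod_{i\in I}c_1\mu_i^{1/100}.
\]
The first bound of Lemma~\ref{lem:regions} now yields (a).
Taking for $I$ the set of odd integers in $\{1,\dots,L-1\}$ yields \eqref{eq:new}.

For (b), we use Lemma~\ref{lem:basic}(iii) on the single layers.
If $L-1\notin I$, then
\[
Z(p_1,\dots,p_{L-1})\ge\prod_{i=1}^{L-1}(2p_i)\prod_{i\in I}\frac{c_1}4\mu_i^{1/100},
\]
and we apply the second bound of Lemma~\ref{lem:regions}.
If $L-1\in I$, then
\[
Z(p_1,\dots,p_L)\ge p_L\prod_{i=1}^{L-1}(2p_i)\prod_{i\in I}\frac{c_1}4\mu_i^{1/100}.
\]
In this case we apply the first bound of Lemma~\ref{lem:regions}, together with
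$\sum_{j\le n_0}\binom{n_L}j\le(en_L/n_0)^{n_0}\le(2ep_L)^{n_0}$.
Since $c\le c_1/(8e)$, both cases give (b).
\end{proof}

The proof uses only that the activation is the identity on $[0,\infty)$, and that its negative branch is bounded, has positive derivative, and extends analytically past $0$ with value zero and nonzero derivatives of all positive orders there.
Part (b) also needs a left slope larger than one at the origin.
Theorem~\ref{thm:main} therefore holds for ELUs, whose negative branch is $\alpha(e^x-1)$, with $\alpha$ in the place of $n$.

\section{Discussion on the Result}\label{sec:discussion}
\paragraph{Comparison with ReLU.}
For a ReLU network, every component of a set $D_\sigma$ contains the interior of a full-dimensional linear region.
The number of response regions is thus at most $2^{n_0}$ times \eqref{eq:relu}, which is $O(m^{n_0L})$.
By \eqref{eq:new}, PoLU networks exceed this upper bound by a factor of order at least $m^{n_0\lfloor L/2\rfloor/100}$.
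This includes the range $n\le1$, for which \cite{polu} claims no gain over ReLU.

\paragraph{Why the layers are paired.}
The folds of \cite{montufar14,polu,serra} pass one scalar per input coordinate from each layer to the next.
By Theorem~\ref{thm:one}, such a fold made of $m$ PoLUs has $O(m\log m)$ monotone branches.
A better one-layer fold could therefore improve that scheme by logarithmic factors at most.
In Proposition~\ref{prop:two}, the second layer reads from the whole space $V$.

\paragraph{The meaning of monotonicity.}
Let $n>1$, and consider in Lemma~\ref{lem:regions} only the witnesses of bounded cells.
As shown there, $U$ maps a connected set of points of differentiability into a single cell.
A bounded cell lies in $Q$, so a set mapped into it cannot meet any hyperplane $x_i=\xi_s$.
These witnesses thus lie in distinct components of the set where $F$ is differentiable.
For equal widths, the number of such components can be
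\[
Z(p_1,\dots,p_{L-1})^{n_0}\binom{m-1}{n_0}=\Omega\Big(m^{\,n_0\left(L+\lfloor(L-1)/2\rfloor/100\right)}\Big)
\]
or more.
For $L\ge3$, differentiability alone gives a polynomial gain.

\paragraph{Narrow layers.}
The bound \eqref{eq:old} is stated in \cite{polu} for $n_i\ge n_0$, but its construction uses the units in pairs, and some further condition is needed.
For $L=2$ and $n_0=n_1=n_2=1$, the network is monotone and has at most two points of non-differentiability.
It has at most three response regions, while \eqref{eq:old} equals four.
This is why part (b) assumes $n_i\ge2n_0$.

\paragraph{Limitations.}
We have not optimized the constants, and $\Gamma_I$ exceeds one only at widths far beyond practical ones.
The construction also needs very large and very precise weights.
The theorem concerns the order of growth, and makes no claim about trained networks.

\section{Conclusions}
We proved that PoLU and ELU networks with $n_0$ inputs and $L$ hidden layers of width $m$ can have $\Omega\big(m^{n_0(L+\lfloor L/2\rfloor/100)}\big)$ response regions.
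The previous lower bound for PoLU and the upper bound for ReLU both have order $m^{n_0L}$.
The gain uses both parts of the unit: the curved part supplies polynomials of high degree within one layer, and the linear part switches them off.
With one input, one PoLU layer has exponent exactly $1$, while two layers have exponent at least $2.01$.
We do not determine the exact exponent for any $L\ge2$.

\end{document}
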